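# Where Does the Forward Gradient Frank-Wolfe Algorithm Converge? A Characterization via Constant Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without variance reduction, the Frank-Wolfe (FW) algorithm driven by projected forward gradients can miss the constrained optimum. This paper asks whether it converges at all, and to what. In dimension $d\ge3$, we prove that the loss converges for every smooth convex cost if and only if the constraint set has constant width. On such a set, the algorithm minimizes the cost over an explicit smaller Euclidean ball at rate $O(1/k)$. On every other convex body, there is a strongly convex cost whose values oscillate forever, almost surely and from every initial point. We also classify the convergent sets for every fixed number $q$ of directions per step, in terms of the spherical harmonics of the support function. Only Euclidean balls are convergent for infinitely many $q$.

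## I. Introduction

The FW algorithm [1], [2] replaces projections by linear minimizations. Forward-mode differentiation [3], [4] computes directional derivatives without storing activations. Rostami and Kia [5] combined the two for memory-efficient constrained training, using the case $q=1$ of the following estimator.

**Definition 1** (Projected forward gradient with $q$ directions). For $g=\nabla f$ and independent $u^1,\dots,u^q\sim\mathcal N(0,I_d)$, the *Projected-FG* is $\hat g(\theta)=\frac1q\sum_{i=1}^q\langle g(\theta),u^i\rangle u^i$. □

For FW run directly on $\hat g$, [5, Theorem III.1] reports an asymptotic error of order $MD^2\sqrt d$, where $M$ is the smoothness constant and $D$ is the diameter. Its argument is an upper bound, which neither identifies a limit nor shows that one exists. That paper and related ones remove the error by averaging [5], [6], by growing the batch [7], [8], or by storing gradient coordinates [9].

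Less is known about the uncorrected dynamics. A FW variant with a fixed batch can return a poor point [10]. Exact FW iterates can fail to converge when the minimizer is not unique, although the loss still converges [11]. Under additive Gaussian noise of fixed variance, the mean oracle answer is the gradient of a convex function [12], but Projected-FG noise depends on the gradient. For the Euclidean ball and $q=1$, the mean answer follows from the identity $\mathbb E[\operatorname{sign}(\langle v,u\rangle)u]\propto v$ used in dueling optimization [13], [8]. To our knowledge, no earlier work determines the sets on which the method converges.

We determine these sets for every $q$ and every $d\ge3$. There are only two possibilities. Either the mean oracle is the exact oracle of a Euclidean ball, or some strongly convex cost makes the loss oscillate forever. In the second case, a block of the Hessian acts as a feedback gain, and pole placement produces an unstable focus.

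## II. Objective Statement

We study $\min_{\theta\in\mathcal C}f(\theta)$ under two standing assumptions.

**Assumption 1** (Constraint set). The set $\mathcal C\subset\mathbb R^d$, $d\ge3$, is compact and convex, with nonempty interior and diameter $D$.

**Assumption 2** (Smoothness). The gradient $g$ is $M$-Lipschitz on $\mathcal C$.

> **Algorithm 1** (Projected-FG Frank-Wolfe with $q$ directions)
>
> **Input:** $\theta_0\in\mathcal C$. For $k=0,1,\dots$, with $\alpha_k=2/(k+2)$:
> 1. Compute $\hat g(\theta_k)$ from fresh directions.
> 2. Choose $s_k\in\arg\min_{s\in\mathcal C}\langle\hat g(\theta_k),s\rangle$.
> 3. Set $\theta_{k+1}=(1-\alpha_k)\theta_k+\alpha_ks_k$.

If $g(\theta_k)=0$, we break the tie by running the step with a fixed unit vector in place of $g(\theta_k)$. For $q=1$, this is Algorithm 1 of [5] with the standard step size used there. Our objective is to decide when $f(\theta_k)$ converges and to find its limit.

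Let $\mathbb S$ be the unit sphere, with uniform probability measure $d\xi$, gradient $\nabla_{\mathbb S}$ and Laplacian $\Delta_{\mathbb S}$. Let $h(u)=\max_{s\in\mathcal C}\langle u,s\rangle$ be the support function. For almost every $u$, the maximizer is unique and equals $\nabla h(u)$. Write $\mathbb E_k$ for expectation given the history before step $k$, and put $v_k=-g(\theta_k)/\|g(\theta_k)\|$.

Let $\varphi(t)=t^{q-1}\mathbf 1_{t>0}$, $u\sim\mathcal N(0,I_d)$ and $c_q=1/\mathbb E\varphi(u_1)$. For $v\in\mathbb S$, define
$$T(v)=c_q\,\mathbb E[\varphi(\langle v,u\rangle)\nabla h(u)],\qquad \psi(v)=\frac{c_q}{q}\,\mathbb E[\langle v,u\rangle_+^q\,h(u)].$$
We extend $T$ to nonzero vectors by $T(y)=T(y/\|y\|)$.

**Lemma II.1** (The mean oracle).

(a) $\mathbb E_ks_k=T(v_k)$, and $T$ is Lipschitz on $\mathbb S$. If $q\ge2$ or $\mathcal C$ is strictly convex, then $T$ is differentiable everywhere on $\mathbb S$.

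(b) $\langle T(v)-T(v'),v-v'\rangle>0$ for distinct $v,v'\in\mathbb S$. If $T$ has Jacobian $J$ at $v$, then $\langle a,Ja\rangle>0$ for all nonzero $a\perp v$. □

**Lemma II.2** (Jacobian of the mean oracle). The Lipschitz function $\mu(v)=\psi(v)-\langle v,T(v)\rangle$ satisfies, in the sense of distributions,
$$(d+q-1)\,\mu=(\Delta_{\mathbb S}+d-1)\psi. \tag{1}$$
Wherever $T$ is differentiable, its Jacobian in the splitting $v^\perp\oplus\mathbb Rv$ is
$$J=\begin{pmatrix}B&0\\ w^\top&0\end{pmatrix},\qquad B=B^\top\succ0,\qquad w=-\nabla_{\mathbb S}\mu(v). \tag{2}$$
□

An exact linear optimization oracle has a symmetric Jacobian. The vector $w$ therefore measures how far $T$ is from being such an oracle.

**Lemma II.3** (Iterates follow the mean oracle). For $k\ge1$, let $\bar\theta_k=\sum_{j<k}\frac{2(j+1)}{k(k+1)}T(v_j)$, which lies in $\operatorname{conv}T(\mathbb S)$. Then $\mathbb E\theta_k=\mathbb E\bar\theta_k$, $\mathbb E\|\theta_k-\bar\theta_k\|^2\le2D^2/(k+1)$, and $\theta_k-\bar\theta_k\to0$ almost surely. □

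All proofs are collected in the appendix.

## III. Projected-FG Frank-Wolfe on Round Sets

Expand $h=\sum_{j\ge0}h_j$ on $\mathbb S$ in spherical harmonics. The constant $h_0$ is half the mean width of $\mathcal C$. The linear part is $h_1(\xi)=\langle\operatorname{st}(\mathcal C),\xi\rangle$, where $\operatorname{st}(\mathcal C)$ is the Steiner point [14].

**Definition 2** ($q$-round set). The set $\mathcal C$ is *$q$-round* if $h_j=0$ for every $j\notin\{0,1\}\cup\{q+2,q+4,q+6,\dots\}$. □

In particular, $\mathcal C$ is $1$-round exactly when $h(v)+h(-v)$ is constant on $\mathbb S$, that is, when $\mathcal C$ has **constant width**.

Let $\mathcal B_q$ be the Euclidean ball with center $\operatorname{st}(\mathcal C)$ and radius $\kappa_{d,q}h_0$, where
$$\kappa_{d,q}=\frac{\Gamma(\frac{q+1}2)\,\Gamma(\frac{d+q-1}2)}{\Gamma(\frac q2)\,\Gamma(\frac{d+q}2)}\le\sqrt{\frac q{d+q-1}}.$$

**Lemma III.1** (Rigidity of the mean oracle). The function $\mu$ is constant if and only if $\mathcal C$ is $q$-round. In that case $T(v)=\operatorname{st}(\mathcal C)+\kappa_{d,q}h_0v$, and $\mathcal B_q\subset\mathcal C$. □

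For $q=1$, $\mu(v)$ is proportional to the mean width of the projection of $\mathcal C$ onto $v^\perp$. The first assertion is then Minkowski's classical equivalence of constant girth and constant width [14].

**Theorem III.1** (Exact limit of Algorithm 1 on round sets). Let $\mathcal C$ be $q$-round. Then $f(\theta_k)$ converges almost surely, even when $f$ is non-convex. If $f$ is convex, the limit is $\min_{\mathcal B_q}f$, and
$$0\le\mathbb Ef(\theta_k)-\min_{\mathcal B_q}f\le\frac{2MD^2}{k+2},\qquad k\ge1. \tag{3}$$
If $f$ is strictly convex, $\theta_k$ converges almost surely to the minimizer of $f$ over $\mathcal B_q$. □

Thus Algorithm 1 attains the noiseless FW rate for a different constraint set. Its limit depends on $\mathcal C$ only through the Steiner point and the mean width.

## IV. Projected-FG Frank-Wolfe on All Other Sets

Suppose that $\mathcal C$ is not $q$-round. Then $\mu$ is Lipschitz and nonconstant. By Rademacher's theorem, $T$ is differentiable at some $v_0\in\mathbb S$ where $w\ne0$. For any such $v_0$, take $J,B,w$ from (2), and write $\theta^\circ=T(v_0)$ and $x=\theta-\theta^\circ$.

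If $g(\theta^\circ)=-v_0$ and $\nabla^2f(\theta^\circ)=A$, the mean dynamics have an equilibrium at $\theta^\circ$ with linearization $-I-JA$. Convexity places no restriction on the off-diagonal block of $A$, so we can use that block for classical single-input pole placement [15].

**Lemma IV.1** (Pole placement by a positive definite Hessian). There are $H\succ0$ and $a\in v_0^\perp$ such that $N=HB+aw^\top$ has eigenvalues $-2\pm i,1,\dots,d-3$. For every $\Lambda>a^\top H^{-1}a$, the matrix
$$A=\begin{pmatrix}H&a\\a^\top&\Lambda\end{pmatrix}$$
is positive definite, and there are linear coordinates $(\zeta,\eta)\in\mathbb C\times\mathbb R^{d-2}$ in which $JA$ acts by
$$\zeta\mapsto-(2+i)\zeta,\qquad\eta_j\mapsto(j-1)\eta_j\quad(1\le j\le d-2). \tag{4}$$
Moreover, $\langle v_0,\cdot\rangle$ is not identically zero on the plane $\{\eta=0\}$. □

**Lemma IV.2** (The equilibrium is avoided). Let $A$ be as in Lemma IV.1. If $f$ is $C^2$, $g(\theta^\circ)=-v_0$ and $\nabla^2f(\theta^\circ)=A$, then $\mathbb P(\theta_k\to\theta^\circ)=0$ for every $\theta_0$. □

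Lemma IV.2 is in the spirit of Pemantle's theorem [16]. We prove it directly because $T$ need not be continuously differentiable. It remains to choose a cost that leaves the algorithm nowhere else to settle.

**Theorem IV.1** (Almost sure oscillation of the loss). Suppose that $\mathcal C$ is not $q$-round, and fix $A$ as in Lemma IV.1. The cost
$$f(\theta)=-\langle v_0,x\rangle+\epsilon\sqrt{\epsilon^2+x^\top Ax} \tag{5}$$
is real analytic, convex and $\|A\|$-smooth on $\mathbb R^d$, and strongly convex on $\mathcal C$. If $\epsilon>0$ is small enough, then for every $\theta_0\in\mathcal C$,
$$\liminf_{k\to\infty}f(\theta_k)<\limsup_{k\to\infty}f(\theta_k)\quad\text{almost surely.}$$
□

Theorems III.1 and IV.1 together give our main result.

**Corollary IV.1** (Characterization of convergence). The following are equivalent.

1. The set $\mathcal C$ is $q$-round. For $q=1$, this means that it has constant width.
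2. For every smooth cost and every $\theta_0$, the loss $f(\theta_k)$ converges almost surely.
3. For every smooth cost that is strongly convex on $\mathcal C$, the loss converges with positive probability from some $\theta_0$. □

In most cases, a least-squares cost already prevents the iterates from converging.

**Theorem IV.2** (Non-convergence for quadratic costs). Suppose that $\mathcal C$ is not $q$-round. Suppose also that $q\ge2$, or that $\mathcal C$ is strictly convex, or that $\mathcal C$ is an $\ell_1$ or $\ell_\infty$ ball. Then there is a strongly convex quadratic $f$ such that, for every $\theta_0\in\mathcal C$, the sequence $\theta_k$ almost surely does not converge. □

## V. Evaluation on Standard Constraint Sets

The roundness condition can be checked in closed form for common constraints.

**Proposition V.1** (Examples).

(a) If $q$ is odd, a $q$-round set has constant width, so it is not a polytope. If $q$ is even, a $q$-round set is centrally symmetric. Hence a simplex is not $q$-round for any $q$.

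(b) For each $q$, some $q$-round sets are not balls. A set that is $q$-round for infinitely many $q$ is a Euclidean ball.

(c) For $p\in[1,\infty]\setminus\{2\}$, the $\ell_p$ ball is $q$-round if and only if $q=2$. □

For example, on a Meissner body of constant width $D$ in $\mathbb R^3$, the algorithm of [5] minimizes every smooth convex cost over a ball of radius $D/4$.

The experiments of [5] use an $\ell_1$ constraint. On an $\ell_1$ ball of radius $\rho$, the iterates fail to converge on some least-squares problem for $q=1$ and for every $q\ge3$. For $q=2$, the algorithm minimizes every smooth convex cost over the Euclidean ball of radius
$$\kappa_{d,2}h_0=\rho\sqrt{\frac\pi2}\,\frac{\mathbb E\|u\|_\infty}{d}\sim\rho\,\frac{\sqrt{\pi\log d}}d.$$
In the only convergent case, the sparsity constraint therefore turns into a ridge constraint.

## VI. Conclusion

This paper classified the convex bodies in dimension $d\ge3$ on which Projected-FG Frank-Wolfe with a fixed batch converges for every smooth convex cost, and identified the limit. On all other bodies, the loss need not approach any steady state. The counterexamples establish existence, and we have not bounded their condition numbers or the size of the oscillation. We leave open the planar case and constant momentum. It is also open whether Theorem IV.2 holds at $q=1$ for every body of nonconstant width.

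## Appendix

We use one elementary fact twice. Since $\nabla h$ is bounded and $\langle\xi,\nabla h(\xi)\rangle=h(\xi)$, for every $a\in\mathbb S$,
$$\partial_ah(u)\to\pm h(\pm a)\quad\text{as }u/\|u\|\to\pm a. \tag{6}$$
The two limits differ by the width $h(a)+h(-a)>0$.

### Proof of Lemma II.1

(a) Let $v=v_k$ and write $u^i=t_iv+z_i$ with $z_i\perp v$. Put $R=(\sum t_i^2)^{1/2}$ and $Z=\sum t_iz_i/R$. Then $-\hat g$ is a positive multiple of $Rv+Z$. Here $R$ has the $\chi_q$ law, and $Z$ is an independent standard Gaussian vector in $v^\perp$. So $Rv+Z$ has density $c_q\varphi(\langle v,\cdot\rangle)$ with respect to $\mathcal N(0,I_d)$. It follows that $s_k=\nabla h(Rv+Z)$ almost surely and $\mathbb E_ks_k=T(v)$.

Next,
$$\mathbb E|\varphi(\langle v,u\rangle)-\varphi(\langle v',u\rangle)|=O(\|v-v'\|).$$
For $q\ge2$, this holds because $\varphi$ is locally Lipschitz with polynomial growth. For $q=1$, the left side is the angle between $v$ and $v'$ divided by $\pi$. Thus the law of $s_k$ is Lipschitz in $v_k$ in total variation, and $T$ is Lipschitz.

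For $q\ge2$, dominated convergence allows differentiation under the expectation. For $q=1$ and $y\perp v$,
$$T(v+y)=\sqrt{2/\pi}\;\mathbb E\int_{-\langle y,Z\rangle}^\infty\nabla h(Z+tv)\,e^{-t^2/2}\,dt.$$
If $\mathcal C$ is strictly convex, then $\nabla h$ is bounded and continuous away from $0$, so this expression is differentiable in $y$.

(b) Any two distinct unit vectors can be written as $v_\pm=m\cos t\pm a\sin t$, with $m,a$ orthonormal and $0<t\le\pi/2$. Write $u_a=\langle a,u\rangle$ and $u'=u-2u_aa$. This reflection exchanges $v_+$ and $v_-$, so
$$\langle a,T(v_+)-T(v_-)\rangle=c_q\mathbb E\Big[\mathbf 1_{u_a>0}\big(\varphi(\langle v_+,u\rangle)-\varphi(\langle v_-,u\rangle)\big)\big(\partial_ah(u)-\partial_ah(u')\big)\Big].$$
Both differences are nonnegative, because $\varphi$ is nondecreasing and $h$ is convex.

Complete $a,m$ to an orthonormal basis. Consider the box where $1<u_a<2$ and all other coordinates lie in $(-b,b)$. For small $b>0$, (6) bounds the second difference below by a positive constant on this box. The integral of the first difference over the $m$-coordinate is
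$$\int_{-b}^b\big[\varphi(s\cos t+u_a\sin t)-\varphi(s\cos t-u_a\sin t)\big]\,ds.$$
This is positive, which proves the first claim. As $t\to0$, it equals $2tu_a\varphi(b)+o(t)$. If $T$ has Jacobian $J$ at $m$, then $\langle a,T(v_+)-T(v_-)\rangle=2t\langle a,Ja\rangle+o(t)$, and the second claim follows. ∎

### Proof of Lemma II.2

The function $\psi$ is $C^1$. Gaussian integration by parts gives
$$\langle a,T(v)\rangle=\langle a,\nabla_{\mathbb S}\psi(v)\rangle\quad(a\perp v),\qquad\langle v,T(v)\rangle=q\psi(v)-Q(v),$$
where $Q(v)=c_q\mathbb E[h(u)\varphi'(\langle v,u\rangle)]$. For $q=1$, $\varphi'$ is the Dirac mass, and $Q(v)=\sqrt{2/\pi}\,\mathbb Eh(Z)$ is the boundary term. In all cases $\mu=Q-(q-1)\psi$.

With $t=\langle v,\xi\rangle$, polar coordinates give
$$\psi=c_q\,\mathbb E\|u\|^{q+1}\int h(\xi)\frac{t_+^q}q\,d\xi,\qquad Q=c_q\,\mathbb E\|u\|^{q-1}\int h(\xi)\varphi'(t)\,d\xi.$$
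On functions of $t$, $\Delta_{\mathbb S}$ acts as $(1-t^2)\partial_t^2-(d-1)t\partial_t$. Hence
$$(\Delta_{\mathbb S}+d-1)\frac{t_+^q}q=\varphi'(t)-(q-1)(d+q-1)\frac{t_+^q}q.$$
Since $\mathbb E\|u\|^{q+1}=(d+q-1)\mathbb E\|u\|^{q-1}$, this proves (1).

Let $\Psi(y)=\|y\|\psi(y/\|y\|)$. On $\mathbb S$,
$$T=\nabla_{\mathbb S}\psi+(\psi-\mu)v=\nabla\Psi-\mu v. \tag{7}$$
If $T$ is differentiable at $v$, so are $\mu$ and $\nabla\Psi$. The Hessian $\nabla^2\Psi(v)$ is then symmetric, and it annihilates $v$ by homogeneity. Therefore
$$J=\nabla^2\Psi-\mu(I-vv^\top)-v(\nabla_{\mathbb S}\mu)^\top.$$
This has the form (2), and $B\succ0$ by Lemma II.1(b). ∎

### Proof of Lemma II.3

By induction, $\theta_k=\sum_{j<k}\frac{2(j+1)}{k(k+1)}s_j$. The vectors $s_j-T(v_j)$ are martingale differences of norm at most $D$. The weights sum to one, and their squares sum to at most $2/(k+1)$. This gives both moment statements. The Azuma-Hoeffding inequality in each coordinate and the Borel-Cantelli lemma give the almost sure limit. ∎

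### Proof of Lemma III.1

By (1), the harmonic components satisfy $(d+q-1)\mu_j=-(j-1)(j+d-1)\psi_j$. So $\mu$ is constant exactly when $\psi_j=0$ for all $j\ge2$.

By the Funk-Hecke and Rodrigues formulas [14], $\psi_j=\lambda_jh_j$, where $\lambda_j$ is a nonzero multiple of
$$\int_0^1t^q\omega^{(j)}(t)\,dt,\qquad\omega(t)=(1-t^2)^{j+(d-3)/2}.$$
The vanishing pattern of these multipliers is known (see, e.g., [17]), and we recall the computation. If $j\le q$, then $j$ integrations by parts give a nonzero multiple of $\int_0^1t^{q-j}\omega\,dt>0$. If $j>q$, integration by parts gives $\pm q!\,\omega^{(j-q-1)}(0)$. By the binomial series, this vanishes exactly when $j-q-1$ is odd. Thus $\lambda_j=0$ exactly for $j\in\{q+2,q+4,\dots\}$, which proves the equivalence.

If $\mathcal C$ is $q$-round, it has the same $\psi$ as the ball with support function $h_0+h_1$. By (1) and (7), it also has the same $T$. For that ball, $\nabla h(u)=\operatorname{st}(\mathcal C)+h_0u/\|u\|$, so
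$$T(v)=\operatorname{st}(\mathcal C)+h_0\,\mathbb E\Big[\frac R{\sqrt{R^2+\|Z\|^2}}\Big]v.$$
The square of the ratio has the $\mathrm{Beta}(\frac q2,\frac{d-1}2)$ law. This gives $\kappa_{d,q}$, and Jensen's inequality gives its upper bound. Finally, $\mathcal B_q=\operatorname{conv}T(\mathbb S)\subset\mathcal C$. ∎

### Proof of Theorem III.1

Let $\mathcal K(\theta)=\max_{s\in\mathcal B_q}\langle g(\theta),\theta-s\rangle$. By Lemma III.1, the maximum at $\theta_k$ is attained at $T(v_k)$. Smoothness gives
$$\mathbb E_kf(\theta_{k+1})\le f(\theta_k)-\alpha_k\mathcal K(\theta_k)+\tfrac12MD^2\alpha_k^2. \tag{8}$$
Since $\bar\theta_k\in\mathcal B_q$, we have $\mathcal K(\theta_k)\ge-\max_{\mathcal C}\|g\|\,\|\theta_k-\bar\theta_k\|$. By Lemma II.3, the negative parts satisfy $\sum_k\alpha_k\mathbb E[\mathcal K(\theta_k)_-]<\infty$.

The Robbins-Siegmund theorem [18] states that if nonnegative adapted variables satisfy $\mathbb E_kX_{k+1}\le X_k+a_k-b_k$ and $\sum a_k<\infty$, then almost surely $X_k$ converges and $\sum b_k<\infty$. Apply it to $X_k=f(\theta_k)-\min_{\mathcal C}f$. It shows that $f(\theta_k)$ converges and $\sum_k\alpha_k|\mathcal K(\theta_k)|<\infty$. In particular, $\liminf|\mathcal K(\theta_k)|=0$.

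Now let $f$ be convex and put $f_{\mathcal B}=\min_{\mathcal B_q}f$. Then $\mathcal K\ge f-f_{\mathcal B}$, so the limit is at most $f_{\mathcal B}$. It is at least $f_{\mathcal B}$ because $\operatorname{dist}(\theta_k,\mathcal B_q)\to0$. Every accumulation point therefore minimizes $f$ over $\mathcal B_q$, which also settles the strictly convex case.

By (8), $\delta_k=\mathbb Ef(\theta_k)-f_{\mathcal B}$ satisfies $\delta_{k+1}\le(1-\alpha_k)\delta_k+\frac12MD^2\alpha_k^2$. As in [2], induction from $\alpha_0=1$ gives the upper bound in (3). The lower bound follows from Jensen's inequality, since $\mathbb E\theta_k=\mathbb E\bar\theta_k\in\mathcal B_q$. ∎

### Proof of Lemma IV.1

Choose an orthonormal basis of $v_0^\perp$ in which no coordinate of $\tilde w=B^{-1/2}w$ vanishes. In this basis, let $E=\operatorname{diag}(1,\dots,d-1)$. Set $H=B^{-1/2}EB^{-1/2}$ and $a=B^{-1/2}\tilde a$. Then $N$ is similar to $E+\tilde a\tilde w^\top$, whose characteristic polynomial is
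$$\prod_j(z-j)\,\Big(1-\sum_j\frac{\tilde a_j\tilde w_j}{z-j}\Big).$$
By partial fractions, a suitable real $\tilde a$ makes this any prescribed real monic polynomial of degree $d-1$.

The Schur complement shows that $A\succ0$. The matrix $JA$ is similar to
$$AJ=\begin{pmatrix}N&0\\ *&0\end{pmatrix}.$$
Its eigenvalues $-2\pm i,0,1,\dots,d-3$ are simple, which gives (4).

Suppose that $JAx=(-2+i)x$ for a complex $x\ne0$ with $v_0^\top x=0$. Let $y$ be the $v_0^\perp$ component of $Ax$. By (2), $y\ne0$, $w^\top y=0$ and $Ny=(-2+i)y$. Hence $HBy=(-2+i)y$. This is impossible, since $HB$ is similar to $E$. ∎

### Proof of Lemma IV.2

Write $x_k=\theta_k-\theta^\circ$. As $x_k\to0$,
$$\mathbb E_k[s_k-\theta_k]=-(I+JA)x_k+o(\|x_k\|). \tag{9}$$

*Noise in the unstable plane.* Some real combination of $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ has the form $\langle b,\cdot\rangle$ with a unit vector $b\perp v_0$. By (6), $\partial_bh$ is not almost everywhere constant on the half-space $\{\langle v_0,u\rangle>0\}$. Hence $\langle b,s_k\rangle$ has positive conditional variance when $v_k=v_0$. By continuity in total variation, $\mathbb E_k|\zeta(s_k-\theta_k)|^2$ is bounded below by a positive constant when $x_k$ is small.

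*An indefinite Lyapunov function.* For $\beta>0$, let $V=|\zeta|^2-\beta\|\eta\|^2$ and $W=|\zeta|^2+\beta\|\eta\|^2$. By (4), $\langle\nabla V(x),-(I+JA)x\rangle\ge2W(x)$. Choose $\beta$ small and then $\rho>0$ small. By the previous paragraph and (9), there is $c_1>0$ such that, on $\{\|x_k\|\le\rho\}$,
$$\mathbb E_kV(s_k-\theta_k)\ge c_1,\qquad\mathbb E_k\langle\nabla V(x_k),s_k-\theta_k\rangle\ge W(x_k).$$
Define $b_k=W(x_k)+c_1\alpha_k$ and
$$G_k=(k+2)\big(V(x_{k+1})-V(x_k)\big)=2\langle\nabla V(x_k),s_k-\theta_k\rangle+2\alpha_kV(s_k-\theta_k).$$
Let $Y$ be either $G_k$ or $G_k+V(x_k)$. Since $|V|\le W$, there is a constant $c_2$ such that, on $\{\|x_k\|\le\rho\}$,
$$\mathbb E_kY\ge b_k,\qquad Y^2\le c_2b_k,\qquad|Y|\le c_2.$$
Put $\lambda_0=1/(2c_2)$. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$, we obtain on the same event
$$\mathbb E_ke^{-\lambda Y}\le1-\tfrac12\lambda c_1\alpha_k\qquad(0\le\lambda\le\lambda_0). \tag{10}$$

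*Escape.* Fix $n<m$ and let $U_k=\lambda_0(\min\{k,m\}+1)V(x_k)$. The increment $U_{k+1}-U_k$ equals $\lambda_0(G_k+V(x_k))$ for $k<m$, and $\lambda_0\frac{m+1}{k+2}G_k$ for $k\ge m$. Let $I_k$ be the indicator that $\|x_j\|\le\rho$ for all $n\le j<k$. Iterating (10) gives, for $k\ge m$,
$$\mathbb E[I_ke^{-U_k}]\le\mathbb E[e^{-U_n}]\prod_{j=n}^{m-1}\big(1-\tfrac12\lambda_0c_1\alpha_j\big).$$
Let $\mathcal E_n$ be the event that $x_k\to0$ and $\|x_j\|\le\rho$ for all $j\ge n$. On $\mathcal E_n$ we have $I_ke^{-U_k}\to1$, so Fatou's lemma bounds $\mathbb P(\mathcal E_n)$ by the right side. That side tends to $0$ as $m\to\infty$, because $U_n$ is bounded and does not depend on $m$. Finally, $\{x_k\to0\}=\bigcup_n\mathcal E_n$. ∎

### Proof of Theorem IV.1

Let $\tau(x)=\epsilon/\sqrt{\epsilon^2+x^\top Ax}\in(0,1]$. Differentiating (5) gives
$$-g=v_0-\tau Ax,\qquad\|\tau Ax\|\le\epsilon\|A\|^{1/2},\qquad\tau^3A\preceq\nabla^2f\preceq\tau A.$$
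This proves the convexity and smoothness claims, and shows that Lemma IV.2 applies. For small $\epsilon$, the mean field $F(x)=T(v_0-\tau Ax)-T(v_0)-x$ is globally Lipschitz. Differentiability of $T$ at $v_0$ gives
$$\|F(x)+(I+\tau(x)JA)x\|\le\delta(\epsilon)\|x\|\quad\text{for all }x, \tag{11}$$
where $\delta(\epsilon)\to0$ as $\epsilon\to0$.

*Claim.* For small $\epsilon$, the only bounded solution $x:\mathbb R\to\mathbb R^d$ of $\dot x=F(x)$ along which $f$ is constant is $x\equiv0$.

Every solution satisfies $\dot x+x=O(\epsilon)$. A solution bounded on $\mathbb R$ therefore has $\|x\|=O(\epsilon)$. Hence $\tau\ge\tau_0$ along it, for some $\tau_0>0$ independent of $\epsilon$.

Suppose that the claim fails along $\epsilon_n\to0$, with nonzero solutions $x^{(n)}$. Put $X_n=x^{(n)}/\sup_t\|x^{(n)}(t)\|$, and shift time so that $\|X_n(0)\|\ge\frac12$. Let $\sigma_n(t)=\int_0^t\tau(x^{(n)}(s))\,ds$. By (11), the functions $X_n$ and $\sigma_n$ are uniformly Lipschitz. Along a subsequence, they converge locally uniformly to $X$ and $\sigma$, where $\|X\|\le1$, $X(0)\ne0$, and $\tau_0\le\dot\sigma\le1$ almost everywhere.

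Again by (11), the derivative of $e^{tI+\sigma_n(t)JA}X_n(t)$ tends to zero locally uniformly. Hence $X(t)=e^{-tI-\sigma(t)JA}X(0)$. In the coordinates (4),
$$\eta_j(t)=e^{-t-(j-1)\sigma(t)}\eta_j(0),\qquad\zeta(t)=e^{-t+(2+i)\sigma(t)}\zeta(0).$$
Boundedness as $t\to-\infty$ forces $\eta\equiv0$. So $\zeta(0)\ne0$, and the argument of $\zeta(t)$ takes every value. By the last assertion of Lemma IV.1, $\langle v_0,X(t)\rangle$ takes both signs.

On the other hand, $f$ is constant along $x^{(n)}$, so
$$\langle v_0,\dot X_n\rangle=\langle\tau Ax^{(n)},\dot X_n\rangle=O(\epsilon_n).$$
Thus $\langle v_0,X(t)\rangle$ is constant. This contradiction proves the claim.

We now use the limit set theorem [19, Propositions 4.1 and 4.2, Theorem 5.7]. Suppose that $x_{k+1}=x_k+\alpha_k(F(x_k)+e_k)$ is bounded, $F$ is Lipschitz, the $e_k$ are bounded martingale differences, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. The theorem states that the set $\Omega$ of accumulation points is then almost surely compact and invariant under the flow of $F$.

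These hypotheses hold for $x_k=\theta_k-\theta^\circ$. If $f(\theta_k)$ converges, then $f(\theta^\circ+\cdot)$ is constant on $\Omega$. The claim gives $\Omega=\{0\}$, so $\theta_k\to\theta^\circ$. By Lemma IV.2, this event has probability zero. ∎

### Proof of Theorem IV.2

*Step 1: a supporting point.* We find unit vectors $\nu\ne v_0$ such that $v_0$ maximizes $\langle\nu,T(\cdot)\rangle$ on $\mathbb S$ and $T$ is differentiable at $v_0$.

If $q\ge2$ or $\mathcal C$ is strictly convex, then $T$ is differentiable everywhere. If every $\nu$ maximized $\langle\nu,T(\cdot)\rangle$, then (2) would give $w=0$ everywhere, and $\mathcal C$ would be $q$-round. So some $\nu$ is not a maximizer, and any maximizer serves as $v_0$.

For the unit $\ell_1$ ball and $q=1$,
$$\langle e_1,T(v)\rangle=2\,\mathbb E\big[\operatorname{sign}(u_1)\mathbf 1_{|u_1|=\|u\|_\infty}\mathbf 1_{\langle v,u\rangle>0}\big]\le1/d.$$
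Equality holds on the open set $\{v_1>\sum_{i\ge2}|v_i|\}$. Take $\nu=e_1$, and let $v_0\ne e_1$ be a point of differentiability in this set.

For the unit $\ell_\infty$ ball and $q=1$, the Gaussian sign-correlation formula gives $T(v)_i=\frac2\pi\arcsin v_i$. This is smooth except at $\pm e_i$. Let $y=(1,1,1.1,0,\dots,0)$ and $\nu=y/\|y\|$. Then $\langle y,T(\pm e_i)\rangle\le1.1$, while the value at $(e_1+e_2+e_3)/\sqrt3$ exceeds $1.2$. So $T$ is smooth at every maximizer. The vector $\nu$ is not a critical point, because $(\nu_i/\sqrt{1-\nu_i^2})_i$ is not parallel to $\nu$.

In each case, write $\nu=(\nu',\nu_d)$ in $v_0^\perp\oplus\mathbb Rv_0$. If $\nu_d<0$, reflecting $v_0$ in $\nu^\perp$ would increase $\langle\nu,T\rangle$ by Lemma II.1(b). So $\nu_d\ge0$. First-order optimality gives $B\nu'+\nu_dw=0$. Hence $\nu_d>0$ and $\nu=\nu_d(-B^{-1}w,1)$. Since $\nu\ne v_0$, we have $w\ne0$.

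Apply Lemma IV.1 at this $v_0$, and set $f=-\langle v_0,x\rangle+\frac12x^\top Ax$. We will take $\Lambda$ large, with $H$ and $a$ fixed.

*Step 2: the possible limits.* The gradient vanishes only at $x^*=(-H^{-1}a,1)/(\Lambda-a^\top H^{-1}a)$. The number $\langle\nu,x^*\rangle$ is a positive multiple of
$$1+w^\top B^{-1}H^{-1}a=\det N/\det(HB)>0.$$
So $\theta^\circ+x^*\notin\operatorname{conv}T(\mathbb S)$. Work on the almost sure event of Lemma II.3. If $\theta_k$ converges, its limit lies in $\operatorname{conv}T(\mathbb S)$ and therefore has nonzero gradient. Then $v_k$ converges to some $v$, and $\bar\theta_k\to T(v)$. The limit is thus $T(v)$, where
$$rv=v_0-A\big(T(v)-T(v_0)\big)\quad\text{for some }r>0. \tag{12}$$
By Lemma IV.2, it suffices to show that (12) forces $v=v_0$ when $\Lambda$ is large.

*Step 3: uniqueness.* Write $v=(y,t)$ and $T(v)-T(v_0)=(X,z)$, and note that $\|(X,z)\|\le D$. Equation (12) becomes
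$$ry=-HX-az,\qquad rt=1-a^\top X-\Lambda z. \tag{13}$$
Suppose that solutions $v\ne v_0$ exist along a sequence $\Lambda\to\infty$. Pass to a subsequence with $v\to v_*=(y_*,t_*)$ and $r\to r_*\in[0,\infty]$.

If $r_*<\infty$, then (13) gives $z\to0$ and $X\to-r_*H^{-1}y_*$. Therefore
$$\langle T(v_*)-T(v_0),v_*-v_0\rangle=-r_*y_*^\top H^{-1}y_*\le0,$$
and Lemma II.1(b) gives $v_*=v_0$.

If $r_*=\infty$, then $y\to0$, so $v_*=\pm v_0$. If $v_*=-v_0$, then $z$ has a negative limit by Lemma II.1(b). The two sides of the second equation in (13) would then tend to $-\infty$ and $+\infty$. So again $v_*=v_0$.

Thus $y\to0$, and $y\ne0$ eventually. Differentiability gives $X=By+o(\|y\|)$ and $z=w^\top y+o(\|y\|)$. The first equation in (13) becomes $(rI+N)y=o(\|y\|)$. But $N$ has no eigenvalue in $(-\infty,0]$, so $\sup_{r\ge0}\|(rI+N)^{-1}\|<\infty$. This is a contradiction. ∎

### Proof of Proposition V.1

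(a) For odd $q$, the even part of $h$ is constant on $\mathbb S$. This is impossible for a polytope, whose support function is piecewise linear. For even $q$, the odd part of $h$ is linear, so $\mathcal C$ is symmetric about $\operatorname{st}(\mathcal C)$.

(b) Let $Y\ne0$ be a spherical harmonic of degree $q+2$. For small $\epsilon>0$, the $1$-homogeneous extension of $1+\epsilon Y$ is convex. It is the support function of a $q$-round set that is not a ball. For the second claim, $q$-roundness forces $h_j=0$ for $2\le j\le q+1$.

(c) Up to scale, $h=\|\cdot\|_r$, where $1/p+1/r=1$. The odd harmonics vanish by symmetry. Also $h_2=0$, since it is a traceless quadratic form invariant under signed permutations. So the set is $2$-round.

Every $q\ne2$ requires $h_4=0$, so it remains to show that $h_4\ne0$. The function $Y(\xi)=\sum_i\xi_i^4-3/(d+2)$ is a spherical harmonic of degree four. Let $m_\xi(r)=\sum_i|\xi_i|^{r+2}/\sum_i|\xi_i|^r$, with $m_\xi(\infty)=\max_i\xi_i^2$. Green's formula gives
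$$4(d+2)\int hY\,d\xi=\int\langle\nabla h,\nabla_{\mathbb S}Y\rangle\,d\xi=4\int h(\xi)\big(m_\xi(r)-m_\xi(2)\big)\,d\xi.$$
The derivative of $m_\xi$ is the covariance of $\xi_i^2$ and $\log|\xi_i|$ under weights proportional to $|\xi_i|^r$. It is positive for almost every $\xi$. Since $r\ne2$, the last integral is nonzero, and hence $h_4\ne0$. ∎
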